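\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{A Necessary and Sufficient Condition for the Robust Envelope Theorem in Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Per}{Per}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic dynamic programming models with a $C^2$ objective function and interior solutions, without convexity or boundedness. We prove that the value function remains differentiable under all $C^2$-small perturbations of the objective if and only if it is $C^2$, the optimal choice is unique and nondegenerate, and $\delta\rho^2<1$. Here $\delta$ is the discount factor and $\rho$ is the expansion rate of the policy function. If a smooth policy has $\delta\rho^2>1$, then even $C^\infty$-small perturbations create kinks. Finally, for every $\delta$ we give an open set of one-dimensional models whose value functions have a dense set of kinks.
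\end{abstract}

\section{Introduction}
Let $V(p)$ be the maximum of a smooth function $f(x,p)$ over a compact set of choices $x$. When the maximizer $x(p)$ is unique, the envelope formula
\[DV(p)=D_pf(x(p),p)\]
holds. When the maximizer is also interior and nondegenerate, the formula survives every $C^2$-small change in $f$. Concavity is not needed for either statement.

In dynamic programming, the corresponding problem is the {\bf Bellman equation}
\[\bar V(x)=\max\{w(x,y)+\delta\bar V(y)\mid y\in\Gamma(x)\},\]
and the corresponding formula is
\begin{equation}\label{env}
D\bar V(x)=D_xw(x,g(x)),
\end{equation}
where $g(x)$ is an optimal choice. The static reasoning does not apply, because the maximand contains the unknown function $\bar V$. Benveniste and Scheinkman \cite{BS} proved (\ref{env}) for concave models, and Santos \cite{Sa} proved that $\bar V$ is $C^2$ for strongly concave models.

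Much work has gone into removing concavity. The formula still holds at states that are themselves chosen optimally \cite{AMP,CS}. At other states, two different plans may be equally good, and $\bar V$ may have a kink \cite{Sk,DN}. Mordukhovich and Sagara \cite{MS} and Hosoya \cite{Ho} approached nonconvex models through the Clarke differential. For smooth $w$, Theorem 3 of \cite{Ho} would give (\ref{env}) at every state with interior solutions. We shall see in subsection 3.3 that this statement is too strong. The question behind it therefore remains: for which nonconvex models can one rely on (\ref{env})?

Differentiability in a single model may be an accident. Indeed, every smooth map $g$ is the policy function for $w(x,y)=-|y-g(x)|^2$, and the value function is then zero. Since an objective function is never known exactly, we ask when (\ref{env}) holds for $w$ and for all objective functions near $w$.

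Our main result, Theorem \ref{main}, answers this question for $C^2$ models with interior solutions in any finite dimension. The value function is differentiable for all $C^2$-small perturbations of $w$ if and only if it is $C^2$, the optimal choice is unique and nondegenerate, and
\[\delta\rho(g)^2<1,\]
where $\rho(g)$ is the largest exponential rate at which optimal paths separate. Another equivalent condition is the quadratic value-loss inequality of strongly concave models. Thus, once the conclusion of Benveniste and Scheinkman holds robustly, the conclusion of Santos holds as well. Theorem \ref{smooth} shows that the same threshold appears for perturbations that are small in the $C^\infty$ sense. Theorem \ref{dense} shows that outside this class, (\ref{env}) can fail on a dense set of states for an open set of models.

Let us describe the closest earlier results. The rate $\delta^{-1/2}$ is familiar as a consequence of strong concavity \cite{Mo87,Mo94,Sa}. When $D_{xy}w$ is invertible, the Euler equation defines a conformally symplectic map, and $\delta\rho^2<1$ is a normal hyperbolicity condition on the graph of $D\bar V$. The sufficiency part of our theorem is a variational form of the graph transform \cite{HPS}; see \cite{Ag,KMW,SW} for the existence, persistence, and destruction of such graphs in particular classes. Our main contribution is necessity. It is analogous to the theorems of Ma\~n\'e \cite{Ma78} on persistent manifolds, Ruggiero \cite{Ru} on conjugate points, and Drusvyatskiy and Lewis \cite{DL} on tilt stability. These theorems do not apply here. The Euler equation need not define a map, the policy is not known to be single-valued, and a perturbation must be the same function at every date.

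Section 2 collects definitions and tools. Section 3 presents the model, the results, and applications, and Section 4 concludes. The remaining proofs are in the appendix.

\section{Definitions and Preliminary Results}
We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for the open ball with center $x$ and radius $r$. The value of a quadratic form $A$ at $h$ is written $A[h]$. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Maximum Functions}
For a locally Lipschitz function $f$ on an open subset of $\R^m$, the {\bf Clarke differential} $\partial^\circ f(x)$ is the convex hull of all limits of $Df(x^j)$, where $x^j\to x$ through points of differentiability. A point where $f$ is not differentiable is called a {\bf kink}. We use Danskin's theorem in the following form; see Theorem 2.1 of Clarke \cite{Cl}.

\begin{prop}\label{danskin}
Let $B\subset\R^m$ be open and $Y$ be a compact metric space. Suppose that $f:B\times Y\to\R$ and $D_xf$ are continuous. Then $F(x)=\max_yf(x,y)$ is locally Lipschitz, and
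\[\partial^\circ F(x)=\co\{D_xf(x,y)\mid f(x,y)=F(x)\}.\]
Moreover, $F$ is differentiable at $x$ if and only if this set is a singleton.
\end{prop}

The next fact is classical.

\begin{prop}\label{growth}
Let $f:[0,l]\to\R$ and $A\subset[0,l]$. Suppose that
\[\limsup_{s'\to s}\frac{|f(s')-f(s)|}{|s'-s|}\le C\]
for all $s\in A$. Then $f(A)$ has outer Lebesgue measure at most $Cl$.
\end{prop}

\subsection{Expansion Rates}
Let $K\subset\R^n$ be compact, $g:K\to K$, and $\delta\in\,]0,1[$. Write $g^t$ for the $t$-th iterate of $g$, and $\Lip(g^t)$ for its least Lipschitz constant on $K$. If $g$ is Lipschitz, then by submultiplicativity the limit
\[\rho(g)=\lim_{t\to\infty}\Lip(g^t)^{1/t}\]
exists. We call it the {\bf expansion rate} of $g$. We also define the metric
\[d_g(x,x')=\Big(\sum_{t=0}^\infty\delta^t|g^t(x)-g^t(x')|^2\Big)^{1/2}.\]
The following proposition rests on an argument of Datko \cite{Da}.

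\begin{prop}\label{datko}
The map $g$ is Lipschitz with $\delta\rho(g)^2<1$ if and only if $d_g(x,x')\le C|x-x'|$ on $K$ for some $C$. In this case, there is $C'$ such that every sequence $(x_t)$ in $K$ satisfies
\[\sum_{t=0}^\infty\delta^t|x_t-g^t(x_0)|^2\le C'\sum_{t=0}^\infty\delta^t|x_{t+1}-g(x_t)|^2.\]
\end{prop}

For smooth maps, a much weaker estimate gives almost the same bound. The proof adapts the usual argument that linear instability implies nonlinear instability \cite{He}.

\begin{prop}\label{holder}
Suppose that $g$ has a H\"older continuous derivative on a neighborhood of $K$, and that $g(K)\subset\intr K$. Suppose also that for some $k\ge1$ and $C$,
\begin{equation}\label{sens}
|g^N(x)-g^N(x')|^k\le C(N+1)^{k+1}\delta^{-N}|x-x'|^2
\end{equation}
for all $x\in g(K)$, $x'\in K$, and $N\ge0$. Then $\delta\rho(g)^2\le1$.
\end{prop}

\subsection{Perturbations}
Let $\Phi$ be the space of $C^\infty$ functions $\phi(x,y)$ on $\R^n\times\R^n$ for which all the norms
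\[\|\phi\|_k=\max_{0\le j\le k}\sup\|D^j\phi\|\]
are finite. Unless stated otherwise, $\Phi$ has the topology generated by all these norms. It is a Fr\'echet space, so Baire's theorem applies to its open subsets. A function of $x$ alone is regarded as a function of $(x,y)$.

Fix a smooth $b:\R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $]-1,1[$. The {\bf bump} on $B_r(c)$ is $b_{c,r}(z)=b(|z-c|/r)$. It satisfies $\|b_{c,r}\|_k\le C\max\{1,r^{-k}\}$, with $C$ independent of $c$ and $r$.

\section{Main Result}
\subsection{The Model}
As in \cite{Ho}, we treat the reduced form problem
\begin{align*}
\max~~~~~&J(\bx)=\sum_{t=0}^\infty\delta^tw(x_t,x_{t+1})\\
\mbox{subject to }&x_{t+1}\in\Gamma(x_t),\quad x_0=x.
\end{align*}
Here $\delta\in\,]0,1[$, the set $W\subset\R^n$ is open, $\Gamma:\bar W\twoheadrightarrow\bar W$ has graph $T$, and $w:T\to\R\cup\{-\infty\}$. The {\bf value function} $\bar V(x)$ is the supremum of $J$ over feasible paths from $x$. The {\bf policy} $G(x)$ is the set of maximizers in the Bellman equation.

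\begin{asm}\label{a1}
$\Gamma$ is upper hemi-continuous with nonempty compact values, and $w$ is upper semi-continuous. The series $J$ converges in $\R\cup\{-\infty\}$ along every feasible path. The function $\bar V$ is upper semi-continuous and never equals $+\infty$.
\end{asm}

The requirements on $J$ and $\bar V$ are automatic if $w$ is bounded from above. Under Assumption \ref{a1}, $\bar V$ solves the Bellman equation and $G$ is nonempty-valued. We study the model on a compact set that optimal paths do not leave.

\begin{asm}\label{a2}
$K\subset W$ is nonempty and compact, and $\bar V$ is finite on $K$. The set $\{(x,y)\mid x\in K,\ y\in G(x)\}$ is contained in an open subset $O$ of $\R^{2n}$ such that $O\subset T\cap(W\times\intr K)$ and $w$ is real-valued and $C^2$ on $O$.
\end{asm}

Both assumptions are in force until the end of subsection 3.2. They involve no convexity, and $w$ may be unbounded or discontinuous outside $O$.

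For $\phi\in\Phi$, put $w_\phi=w+\phi$. Let $J_\phi$, $V_\phi$, and $G_\phi$ be the payoff, value function, and policy for $w_\phi$, and call its optimal paths {\bf $\phi$-optimal}. Thus $J_\phi=J+S_\phi$, where
\[S_\phi(\bx)=\sum_{t=0}^\infty\delta^t\phi(x_t,x_{t+1}).\]
In particular, $V_\phi$ and $V_{\phi'}$ differ by at most $\|\phi-\phi'\|_0/(1-\delta)$. When $V_\phi(x)$ is finite, define the {\bf value loss}
\[\ell_\phi(x,y)=V_\phi(x)-w_\phi(x,y)-\delta V_\phi(y)\ge0,\qquad\ell=\ell_0.\]
The first lemma puts standard facts into a local form.

\begin{lem}\label{local}
There exist a bounded open set $U\supset K$, a compact set $Z\subset O$, and $\eta_0>0$ such that the following hold for all $x\in U$ and all $\phi$ in $\cN=\{\phi\in\Phi\mid\|\phi\|_0<\eta_0\}$.
\begin{enumerate}
\item[1)] $V_\phi$ is finite and continuous on $U$, and $\emptyset\ne\{x\}\times G_\phi(x)\subset Z$. A path from $x$ is $\phi$-optimal if and only if $x_{t+1}\in G_\phi(x_t)$ for all $t$. The objective $w_\phi$ also satisfies Assumptions \ref{a1} and \ref{a2}.
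\item[2)] If $x^j\to x$, $\|\phi_j-\phi\|_0\to0$, and $y^j\in G_{\phi_j}(x^j)$, then every limit point of $(y^j)$ belongs to $G_\phi(x)$.
\item[3)] $\partial^\circ V_\phi(x)=\co\{D_xw_\phi(x,y)\mid y\in G_\phi(x)\}$, and $V_\phi$ is differentiable at $x$ if and only if this set is a singleton.
\item[4)] $V_\phi$ is differentiable at each point of $G_\phi(x)$. Every $\phi$-optimal path from $x$ satisfies the {\bf Euler equation}
\[D_yw_\phi(x_{t-1},x_t)+\delta D_xw_\phi(x_t,x_{t+1})=0\qquad(t\ge1).\]
\end{enumerate}
\end{lem}

We may replace $U$ by any smaller open neighborhood of $K$. Fix $r_0>0$ such that the closed $2r_0$-neighborhood of $Z$ lies in $O$, and let $M$ bound $\|D^2w\|$ there. Let $\Pi$ be the set of paths with $(x_t,x_{t+1})\in Z$ for all $t$. In the product topology, $\Pi$ is compact and metrizable, and every $J_\phi$ and $S_\phi$ is continuous on it.

We record two formulas for $\phi\in\cN$. If a feasible path starts in $U$ and then stays in $K$, telescoping gives
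\begin{equation}\label{tele}
V_\phi(x_0)-J_\phi(\bx)=\sum_{t=0}^\infty\delta^t\ell_\phi(x_t,x_{t+1}).
\end{equation}
Next, let $x,x'\in U$, $y\in G_\phi(x)$, and $y'\in G_\phi(x')$, with $|x-x'|\le r_0$ and $|y-y'|\le r_0$. Then
\begin{align}
\ell_\phi(x,y')+\ell_\phi(x',y)&=w_\phi(x,y)-w_\phi(x,y')-w_\phi(x',y)+w_\phi(x',y')\nonumber\\
&\le(M+\|\phi\|_2)|x-x'||y-y'|.\label{cross}
\end{align}

For an integer $k\ge2$, we say that the envelope theorem is {\bf $C^k$-robust} if there exist $\eta>0$ and a neighborhood of $K$ on which $V_\phi$ is differentiable whenever $\|\phi\|_k<\eta$. By 3), this means exactly that (\ref{env}) holds there for all these models.

\subsection{The Result}
In our notation, the classical results of \cite{BS} and \cite{Sa} read as follows. We state them only for comparison.

\begin{thm}\label{old}
If $T$ is convex and $w$ is concave, then $\bar V$ is $C^1$ near $K$. If in addition $w$ is strongly concave, then near $K$, the function $\bar V$ is $C^2$ and $G$ is a $C^1$ function.
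\end{thm}

Our main theorem replaces concavity by conditions that are necessary as well as sufficient.

\begin{thm}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[i)] The envelope theorem is $C^2$-robust.
\item[ii)] There exist $\eta>0$ and a neighborhood of $K$ on which $G_\phi$ is single-valued whenever $\|\phi\|_2<\eta$.
\item[iii)] There exists $c>0$ such that
\[J(\bx^*)-J(\bx)\ge c\sum_{t=0}^\infty\delta^t|x_t-x_t^*|^2\]
whenever $\bx$ is a feasible path in $K$ and $\bx^*$ is an optimal path with $x_0^*=x_0$.
\item[iv)] Near $K$, the function $\bar V$ is $C^2$ and $G$ is a $C^1$ function $g$. The matrix $D_{yy}w(x,g(x))+\delta D^2\bar V(g(x))$ is negative definite for all $x\in K$, and
\[\delta\rho(g)^2<1.\]
\end{enumerate}
\end{thm}

The difficulty is that a perturbation acts each time a path visits its support. An attempt to create a kink at one date may therefore be undone by the response at later dates. We need four lemmas. The first concerns exact returns. A {\bf $\phi$-cycle} is a finite sequence of distinct points $x_0,\dots,x_{p-1}\in K$ with $x_{t+1}\in G_\phi(x_t)$, where indices are read modulo $p$.

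\begin{lem}\label{cycles}
There exists a dense set $\cD\subset\cN$ such that for each $\phi\in\cD$, there are at most countably many $\phi$-cycles, and $G_\phi$ is a singleton at every point of every $\phi$-cycle.
\end{lem}

The next lemma splits a tie into two separate branches. Suppose that $\phi_0\in\cN$, $\bar x\in U$, and $y_0,y_1$ are distinct points of $G_{\phi_0}(\bar x)$. Let $Y_0,Y_1$ be disjoint closed balls of radius at most $r_0$ centered at these points. For $\phi\in\cN$ and $|x-\bar x|<r_0$, define
\[V^i_\phi(x)=\max_{y\in Y_i}\{w_\phi(x,y)+\delta V_\phi(y)\},\qquad\Delta_\phi=V^1_\phi-V^0_\phi.\]
These functions are continuous in $(x,\phi)$, even when $\phi$ is measured by $\|\cdot\|_0$.

\begin{lem}\label{split}
Let $\cO\subset\cN$ be an open neighborhood of $\phi_0$. There exist an open ball $B\subset U\cap B_{r_0}(\bar x)$ centered at $\bar x$ and a connected open set $\cO'\subset\cO$ such that
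\begin{equation}\label{two}
G_\phi(x)\subset\intr Y_0\cup\intr Y_1\qquad(x\in B,\ \phi\in\cO'),
\end{equation}
and $\phi\mapsto\Delta_\phi(\bar x)$ takes both positive and negative values on $\cO'$.
\end{lem}

\begin{proof}
Choose a $\phi_0$-optimal path $\bx^i$ from $\bar x$ that moves to $y_i$ whenever it is at $\bar x$. Let $\chi=b_{\bar x,r}$. By dominated convergence, we can take $r$ so small that
\[\sum_{t:\,x^i_t\ne\bar x}\delta^t\chi(x^i_t)<1\qquad(i=0,1).\]
Let $b_i$ be the bump on $\intr Y_i$. For $\alpha\in[0,1]^2$ with $\max\{\alpha_0,\alpha_1\}=1$, put
\[\phi^\alpha(x,y)=\phi_0(x,y)-\varepsilon\chi(x)\big(1-\alpha_0b_0(y)-\alpha_1b_1(y)\big).\]
For small $\varepsilon>0$, these functions form a compact arc in $\cO$.

The subtracted term is a nonnegative penalty. If $\alpha_i=1$, then the path $\bx^i$ pays a total penalty less than $\varepsilon$. A path from $\bar x$ with $\alpha_0b_0(x_1)+\alpha_1b_1(x_1)=0$ pays at least $\varepsilon$, so it is not $\phi^\alpha$-optimal. Hence the inclusion in (\ref{two}) holds at $\bar x$ along the arc. Moreover, $\Delta_{\phi^\alpha}(\bar x)$ is negative for $\alpha=(1,0)$ and positive for $\alpha=(0,1)$.

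By Lemma \ref{local} 2) and compactness, the inclusion holds for all $x$ in a ball $B$ and all $\phi$ in an open neighborhood of the arc in $\cO$. Take for $\cO'$ the component of this neighborhood that contains the arc.
\end{proof}

A tie does not by itself produce a kink, because the tied choices may have the same $D_xw$. The next lemma shows that this coincidence cannot persist.

\begin{lem}\label{unique}
Let $\cO\subset\cN$ be open. If $V_\phi$ is differentiable on $U$ for every $\phi\in\cO$, then $G_\phi$ is single-valued on $U$ for every $\phi\in\cO$.
\end{lem}

\begin{proof}
Suppose not, and apply Lemma \ref{split}. Then $V_\phi=\max\{V^0_\phi,V^1_\phi\}$ on $B$ for all $\phi\in\cO'$. Fix a smooth, compactly supported $\theta:\R^n\to[0,1]$ with $\theta=i$ on $Y_i$.

First, we show that for $\phi\in\cO'\cap\cD$, the zero set of $\Delta_\phi$ in $B$ is open. Let $\Delta_\phi(x^*)=0$. Then $G_\phi(x^*)$ is not a singleton, so $x^*$ is not on a $\phi$-cycle. Hence no $\phi$-optimal path from $x^*$ returns to $x^*$, since deleting loops from such a path would give a cycle.

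For a given objective, call a path an {\bf $i$-path} if it is best among the paths with the same initial state and $x_1\in Y_i$. As $x\to x^*$ and $\|\phi'-\phi\|_0\to0$, the $i$-paths from $x$ for $w_{\phi'}$ accumulate only at $\phi$-optimal paths from $x^*$. Choose $N$ with $\delta^{N+1}/(1-\delta)\le1/2$. By compactness, there exist $r,s_0>0$ with $B_r(x^*)\subset B$ and the following property: if $\|\phi'-\phi\|_0\le s_0$, then every $i$-path for $w_{\phi'}$ that starts in $B_r(x^*)$ is outside $B_r(x^*)$ at dates $1,\dots,N$.

Put $\psi(x,y)=b_{x^*,r}(x)\theta(y)$, and decrease $s_0$ so that $\phi+s\psi\in\cO'$ for $|s|\le s_0$. Let $x$ be so near $x^*$ that $b_{x^*,r}(x)=1$. As a function of $s$, the value $V^i_{\phi+s\psi}(x)$ is a maximum of affine functions $J_\phi(\bx)+sS_\psi(\bx)$. Every maximizer has slope $S_\psi(\bx)\in[i,i+1/2]$. Writing $\Delta(x,s)=\Delta_{\phi+s\psi}(x)$, we obtain
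\[\Delta(x,s')-\Delta(x,s)\ge\tfrac12(s'-s)\qquad(-s_0\le s<s'\le s_0).\]
Hence, for each $x$ in a small ball around $x^*$, the function $\Delta(x,\cdot)$ has a unique zero $\sigma(x)$ in $[-s_0,s_0]$, and $\sigma(x^*)=0$.

At $s=\sigma(x)$, the maximizers over $Y_0$ and over $Y_1$ all belong to $G_{\phi+s\psi}(x)$. By hypothesis and Lemma \ref{local} 3), they all give the same value of $D_xw_{\phi+s\psi}$. By Proposition \ref{danskin}, $\Delta(\cdot,\sigma(x))$ has derivative zero at $x$. Therefore,
\[|\sigma(x')-\sigma(x)|\le2|\Delta(x',\sigma(x))|=o(|x'-x|).\]
Thus $D\sigma\equiv0$, and so $\sigma\equiv0$. This proves that the zero set is open.

Second, the zero set is also closed in $B$, so it is empty or equal to $B$. In either case, $\Delta_\phi$ does not take both signs on $B$. By the density of $\cD$, the same is true for every $\phi\in\cO'$. Hence the sets
\[\{\phi\in\cO'\mid\sup\nolimits_B\Delta_\phi>0\},\qquad\{\phi\in\cO'\mid\inf\nolimits_B\Delta_\phi<0\}\]
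are disjoint. They are open and nonempty, and $\cO'$ is connected. Thus some $\phi\in\cO'$ satisfies $\Delta_\phi\equiv0$ on $B$.

Third, for this $\phi$, take bumps $\chi_0,\chi_1$ with disjoint supports in $B$, and put
\[\phi'(x,y)=\phi(x,y)-\varepsilon\big[\chi_0(x)(1-\theta(y))+\chi_1(x)\theta(y)\big].\]
From every state in $U$, there is a $\phi$-optimal path that moves into $Y_{1-i}$ whenever it is in the support of $\chi_i$. This path pays no penalty, so $V_{\phi'}=V_\phi$ on $U$. It follows that $\Delta_{\phi'}=\varepsilon(\chi_0-\chi_1)$, which takes both signs. Since $\phi'\in\cO'$ for small $\varepsilon>0$, we have a contradiction.
\end{proof}

The last lemma is the key quantitative step. It says that under robust uniqueness, a lottery over nearly optimal paths can be imitated by one deterministic path. The idea of differentiating the value with respect to the perturbation comes from Ma\~n\'e \cite{Ma96}, and the minimization below is the device of Ekeland's principle.

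\begin{lem}\label{lottery}
Suppose that $\mathcal B=\{\phi\in\Phi\mid\|\phi-\phi_0\|_k\le\eta\}$ is contained in $\cN$, and that $G_\phi$ is single-valued on $U$ for all $\phi\in\mathcal B$. Let $\bx^1,\dots,\bx^m$ be feasible paths from $x\in U$ with finite average loss
\[\cL=V_{\phi_0}(x)-\frac1m\sum_{j=1}^mJ_{\phi_0}(\bx^j).\]
Let $\Pi'\subset\Pi$ be the closure of the set of paths from $x$ that are $\phi$-optimal for some $\phi\in\mathcal B$. Then there exists $\bz\in\Pi'$ such that $V_{\phi_0}(x)-J_{\phi_0}(\bz)\le2\cL$ and
\begin{equation}\label{imit}
\Big|\frac1m\sum_{j=1}^mS_\psi(\bx^j)-S_\psi(\bz)\Big|\le\frac{\cL}{\eta}\|\psi\|_k\qquad\mbox{for all }\psi\in\Phi.
\end{equation}
\end{lem}

\begin{proof}
If $\cL=0$, then every $\bx^j$ is the unique $\phi_0$-optimal path, and we take this path as $\bz$. Suppose that $\cL>0$, and let $E$ be a finite-dimensional subspace of $\Phi$. The function
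\[f(\psi)=V_{\phi_0+\psi}(x)-\frac1m\sum_jJ_{\phi_0+\psi}(\bx^j)\qquad(\psi\in E)\]
is continuous and nonnegative, and $f(0)=\cL$. Hence $f(\psi)+(\cL/\eta)\|\psi\|_k$ has a minimizer $\psi^*\in E$, and $\|\psi^*\|_k\le\eta$.

Let $\bz$ be the unique $(\phi_0+\psi^*)$-optimal path from $x$. Apply Proposition \ref{danskin} to the compact set of paths in $\Pi$ that start at $x$. It shows that $f$ is differentiable at $\psi^*$, with derivative
\[\psi\mapsto S_\psi(\bz)-\frac1m\sum_jS_\psi(\bx^j).\]
Minimality and the triangle inequality now give (\ref{imit}) for all $\psi\in E$. Next, $J_{\phi_0+\psi^*}(\bz)\ge\frac1m\sum_jJ_{\phi_0+\psi^*}(\bx^j)$. Together with (\ref{imit}) for $\psi^*$, this gives $J_{\phi_0}(\bz)\ge V_{\phi_0}(x)-2\cL$.

Thus, for each $E$, the paths in $\Pi'$ that satisfy the loss bound and satisfy (\ref{imit}) on $E$ form a nonempty compact set. These sets decrease as $E$ grows, so they have a common element.
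\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{local} 3) shows that ii) implies i). After shrinking $U$, Lemma \ref{unique} shows that i) implies ii). We prove ii) $\Rightarrow$ iii) $\Rightarrow$ iv) $\Rightarrow$ ii).

\medskip\noindent{\bf ii) implies iii).} Shrink $U$, and choose $\eta>0$ such that $3\eta<\eta_0$ and $G_\phi$ is a function $g_\phi$ on $U$ whenever $\|\phi\|_2\le3\eta$. By Lemma \ref{local} 2), $g_\phi(x)$ is continuous in $(\phi,x)$.

First, fix $\phi\in\cD$ with $\|\phi\|_2<2\eta$. Write $g=g_\phi$, and let $\Per$ be the countable set of periodic points of $g$. We claim that there is a constant $C_1$, independent of $\phi$, $x$, and $N$, with the following property. If $x\in U$, $N\ge1$, and $g^N(x)\notin\Per$, then
\begin{equation}\label{point}
\sum_{t=1}^N\delta^t|g^t(x)-g^t(x')|^2\le C_1|x-x'|^2
\end{equation}
for all $x'$ sufficiently near $x$.

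Put $x_t=g^t(x)$, $x_t'=g^t(x')$, and $d_t=|x_t-x_t'|$. Since $x_N$ is not periodic, $x_t\ne x_s$ whenever $1\le t\le N$ and $s\ne t$. Apply Lemma \ref{lottery}, with center $\phi$ and $k=2$, to the two paths $(x,x_1,x_2,\dots)$ and $(x,x_1',x_2',\dots)$. By (\ref{tele}) and (\ref{cross}),
\[\cL\le(M+2\eta)|x-x'|d_1.\]
Let $\bz$ be the resulting path. Its loss tends to zero as $x'\to x$. Since $\Pi$ is compact and the optimal path is unique, $z_s\to x_s$ for every $s$.

For each $t\in\{1,\dots,N\}$ with $d_t>0$, choose $c_t\in\{x_t,x_t'\}$ such that $|c_t-z_t|\ge d_t/2$. Summing over these $t$, define a function of the state by
\[\psi=\sum_td_t^2\,b_{c_t,d_t/2}.\]
When $x'$ is near $x$, the supports are disjoint and $d_t\le1$. Hence $\|\psi\|_2$ is bounded by a constant that depends only on $b$ and $n$. The average of $S_\psi$ over the two paths is at least $\frac12\sum_{t=1}^N\delta^td_t^2$.

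Choose $N'$ with $\delta^{N'}/(1-\delta)\le\delta^N/4$. The $t$-th bump vanishes at $z_t$ by construction. For $x'$ near $x$, it also vanishes at every $z_s$ with $s\ne t$ and $s<N'$, because $z_s\to x_s\ne x_t$. Thus,
\[S_\psi(\bz)\le\frac{\delta^N}{4}\max_{1\le t\le N}d_t^2\le\frac14\sum_{t=1}^N\delta^td_t^2.\]
Now (\ref{imit}) yields $\sum_{t=1}^N\delta^td_t^2\le C|x-x'|d_1$. The first term gives $d_1\le C|x-x'|/\delta$, and (\ref{point}) follows.

Second, we integrate this estimate. Let $\xi:[0,l]\to U$ parametrize a line segment from $x$ to $x'$ by arc length. Put
\[f(s)=|g(\xi(s))-g(x)|,\qquad A=\{s\mid g(\xi(s))\notin\Per\}.\]
By (\ref{point}) with $N=1$ and Proposition \ref{growth}, $f(A)$ has outer measure at most $l\sqrt{C_1/\delta}$. The image of the complement of $A$ is countable. Since $f$ is continuous and $f(0)=0$, we get $f(l)\le l\sqrt{C_1/\delta}$. Hence $g$ and all its iterates are locally Lipschitz on $U$.

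The curve $s\mapsto(\delta^{t/2}g^t(\xi(s)))_{t=1}^N$ is therefore Lipschitz. Because $\Per$ is countable, the derivative of its $t$-th component vanishes at almost every $s$ with $g^t(\xi(s))\in\Per$. For a given $s$, apply (\ref{point}) up to the last date $t\le N$ at which $g^t(\xi(s))\notin\Per$, if there is one. We see that the curve has speed at most $\sqrt{C_1}$ almost everywhere. Thus (\ref{point}) holds for all $N$ whenever the segment from $x$ to $x'$ lies in $U$. All other pairs in $K$ are a uniformly positive distance apart. Consequently,
\begin{equation}\label{dg}
d_{g_\phi}(x,x')\le C|x-x'|\qquad(x,x'\in K),
\end{equation}
with $C$ independent of $\phi$. By the density of $\cD$, (\ref{dg}) holds for every $\phi$ with $\|\phi\|_2\le\eta$. In particular, these $g_\phi$ have a common Lipschitz constant $\Lambda$ on $K$.

Third, let $g=g_0$. Take $x\in K$ and $y\in\Gamma(x)\cap K$ with $d=|y-g(x)|>0$ and $\ell(x,y)<\infty$. Apply Lemma \ref{lottery}, with center $0$, to the optimal path from $x$ and the path $(x,y,g(y),\dots)$. Here $\cL=\ell(x,y)/2$. Since $\bz$ is a limit of orbits of $\Lambda$-Lipschitz maps,
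\[|z_{t+1}-z_1|\le\Lambda|z_t-x|\qquad(t\ge0).\]
Choose $y'\in\{y,g(x)\}$ with $|y'-z_1|\ge d/2$. Then every pair $(z_t,z_{t+1})$ is at distance at least $r=d/(2+2\Lambda)$ from $(x,y')$. Applying (\ref{imit}) to $\psi=r^2b_{(x,y'),r}$ gives $r^2/2\le C\ell(x,y)$. That is,
\[|y-g(x)|^2\le C\ell(x,y).\]
Combining this with (\ref{tele}), (\ref{dg}), and Proposition \ref{datko}, we obtain iii).

\medskip\noindent{\bf iii) implies iv).} By iii), $G$ is a function $g$ on $K$, and it is continuous by Lemma \ref{local} 2). For nearby $x,x'\in K$, apply iii) to the path $(x,g(x'),g^2(x'),\dots)$. By (\ref{cross}),
\[c\delta\,d_g(g(x),g(x'))^2\le M|x-x'|\,d_g(g(x),g(x')).\]
Hence $d_g(x,x')\le C|x-x'|$, first for nearby pairs and then for all pairs in $K$. Proposition \ref{datko} gives $\delta\rho(g)^2<1$.

To differentiate $g$, we use the associated quadratic problem, as Santos \cite{Sa} did. Fix $x\in\intr K$ and put $x_t=g^t(x)$. Let $H$ be the Hilbert space of sequences $h$ in $\R^n$ with $\|h\|^2=\sum_t\delta^t|h_t|^2<\infty$, and let $H_0=\{h\in H\mid h_0=0\}$. Let $Q$ be the bounded symmetric bilinear form on $H$ with
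\[Q(h,h)=-\sum_{t=0}^\infty\delta^tD^2w(x_t,x_{t+1})[(h_t,h_{t+1})].\]
For finitely supported $h\in H_0$, apply iii) to $(x_t+sh_t)$ and let $s\to0$. We get $Q(h,h)\ge2c\|h\|^2$, and by density this holds on $H_0$. By the Lax--Milgram theorem, for each $v\in\R^n$ there is a unique $h\in H$ with $h_0=v$ and $Q(h,\cdot)=0$ on $H_0$. It depends linearly on $v$, so $h_1=Av$ for some matrix $A$.

Now let $a^j\ne\tilde a^j$ both tend to $x$. The sequences
\[h^j_t=\frac{g^t(a^j)-g^t(\tilde a^j)}{|a^j-\tilde a^j|}\]
are bounded in $H$. Let $h$ be a weak limit point. Subtracting the Euler equations of the two paths and passing to the limit, we find that $Q(h,h')=0$ for all finitely supported $h'\in H_0$. Therefore $h_1=Ah_0$. It follows that
\[g(a^j)-g(\tilde a^j)-A(a^j-\tilde a^j)=o(|a^j-\tilde a^j|).\]
Thus $g$ is strictly differentiable at every point of $\intr K$, and hence it is $C^1$ there. By (\ref{env}), $\bar V$ is $C^2$ on $\intr K$.

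For $x\in K$ and $y$ near $g(x)$, statement iii) gives $\ell(x,y)\ge c\delta|y-g(x)|^2$. Hence the matrix in iv) is negative definite. Apply the implicit function theorem to $D_yw(x,y)+\delta D\bar V(y)=0$, and use Lemma \ref{local} 2). It follows that $G$ is a $C^1$ function on a neighborhood of $K$. By (\ref{env}), $\bar V$ is $C^2$ on this neighborhood.

\medskip\noindent{\bf iv) implies ii).} Shrink $U$ so that Lemma \ref{local}, the smoothness in iv), and the negative definiteness all hold on a neighborhood of $\bar U$. Since $g(\bar U)\subset\intr K$ and $\delta\rho(g)^2<1$, the series
\[P(x)[h]=\sum_{t=0}^\infty\delta^t|Dg^t(x)h|^2\]
defines a continuous field of quadratic forms on $\bar U$. It satisfies
\[P(x)[h]=|h|^2+\delta P(g(x))[Dg(x)h].\]
For $h,v\in\R^n$, put $e=v-Dg(x)h$. Then there is $C_2>0$ with
\[\delta P(g(x))[v]\le P(x)[h]-\tfrac12|h|^2+C_2|e|^2.\]
Because $D\ell$ vanishes along the graph of $g$, the vector $(h,Dg(x)h)$ lies in the kernel of $D^2\ell(x,g(x))$. Hence $D^2\ell(x,g(x))[(h,v)]\ge a|e|^2$ for some $a>0$. With $\gamma=a/(2C_2)$, the form
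\[D^2\ell(x,g(x))[(h,v)]+\gamma P(x)[h]-\gamma\delta P(g(x))[v]\]
is therefore positive definite. By compactness, there exist $c',\eta>0$ and $r\in\,]0,r_0]$ such that
\begin{equation}\label{cone}
D^2(\ell-\phi)(x,y)[(h,v)]-\gamma\delta P(y)[v]\ge-\gamma P(x)[h]+c'|v|^2
\end{equation}
whenever $x\in\bar U$, $|y-g(x)|\le r$, and $\|\phi\|_2<\eta$. Decrease $\eta$ so that for all such $x$ and $\phi$, we have $G_\phi(x)\subset B_r(g(x))$, and $\ell(x,y)>2\eta/(1-\delta)$ when $|y-g(x)|=r$.

Fix such a $\phi$. On $U$, define $u_0=0$ and
\[f_j(x,y)=\ell(x,y)-\phi(x,y)+\delta u_j(y),\qquad u_{j+1}(x)=\min_{|y-g(x)|\le r}f_j(x,y).\]
This iteration is a contraction with fixed point $u=\bar V-V_\phi$, so $u_j\to u$ uniformly. Also $|u_j|\le\eta/(1-\delta)$, so all minimizers lie in the open ball $B_r(g(x))$.

We show by induction that $u_j$ is $C^2$ and $D^2u_j\ge-\gamma P$. This is clear for $j=0$. If it holds for $j$, then (\ref{cone}) gives
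\[D^2f_j(x,y)[(h,v)]\ge-\gamma P(x)[h]+c'|v|^2.\]
Taking $h=0$, we see that $f_j(x,\cdot)$ is strongly convex with modulus $c'$. Its minimizer $y_j(x)$ is unique, and it is $C^1$ by the implicit function theorem. Hence $u_{j+1}$ is $C^2$, and
\[D^2u_{j+1}(x)[h]=D^2f_j(x,y_j(x))[(h,Dy_j(x)h)]\ge-\gamma P(x)[h].\]
This closes the induction. In the limit, $\ell(x,\cdot)-\phi(x,\cdot)+\delta u(\cdot)$ is strongly convex on $B_r(g(x))$. Its set of minimizers is $G_\phi(x)$, which is therefore a singleton.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
&Concavity&Conclusion on $\bar V$&Converse\\ \hline
Benveniste--Scheinkman&yes&$C^1$&no\\ \hline
Santos&strong&$C^2$&no\\ \hline
Clausen--Strub&no&differentiable at chosen states&no\\ \hline
Theorem \ref{main}&no&$C^2$, robustly&yes\\ \hline
\end{tabular}
\caption{Envelope theorems for interior solutions}
\end{table}

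Table 1 places Theorem \ref{main} among earlier results. Since i) is an open condition, iii) and iv) also pass to all nearby models. Moreover, the models that are differentiable only by accident are exceptional.

\begin{cor}\label{dich}
The set of $\phi\in\cN$ such that $V_\phi$ is differentiable on $U$ but $w_\phi$ violates iv) is nowhere dense with respect to $\|\cdot\|_2$.
\end{cor}

\begin{proof}
Let $\cO\subset\cN$ be an open $\|\cdot\|_2$-ball. If $V_\phi$ is differentiable on $U$ for all $\phi\in\cO$, then every such $w_\phi$ satisfies i), and hence iv). Otherwise, there exist $\phi_0\in\cO$, $\bar x\in U$, $y_0,y_1\in G_{\phi_0}(\bar x)$, and $v\in\R^n$ with
\[D_xw_{\phi_0}(\bar x,y_0)v<D_xw_{\phi_0}(\bar x,y_1)v.\]
Replace $\cO$ by a small ball around $\phi_0$, and apply Lemma \ref{split} with small $Y_0,Y_1$. After shrinking $B$, we have
\[\sup_{B\times Y_0}D_xw_\phi\,v<\inf_{B\times Y_1}D_xw_\phi\,v\qquad(\phi\in\cO).\]
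Hence $\Delta_\phi$ is strictly increasing in the direction $v$. By connectedness, $\Delta_{\phi_1}(\bar x)=0$ for some $\phi_1\in\cO'$, so $\Delta_{\phi_1}$ changes sign on a closed segment in $B$. On this segment, the sign change and the inclusion in (\ref{two}) persist when $\|\phi-\phi_1\|_2$ is small. By Lemma \ref{local} 3), a zero of $\Delta_\phi$ on the segment is a kink of $V_\phi$. In both cases, we have found a ball that misses the set in question.
\end{proof}

One may suspect that the threshold is caused by perturbations with large higher derivatives. The next theorem shows that it is not.

\begin{thm}\label{smooth}
Suppose that the envelope theorem is $C^k$-robust for some $k\ge2$. Then $G$ is a continuous function $g$ near $K$, and (\ref{sens}) holds. If $g$ has a H\"older continuous derivative near $K$, then $\delta\rho(g)^2\le1$.
\end{thm}

\begin{proof}
Shrink $U$. By Lemma \ref{unique}, Lemma \ref{lottery} applies with center $0$ and some $\eta>0$. In particular, $G$ is a continuous function $g$ on $U$.

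Let $x=g(x_{-1})$ with $x_{-1}\in K$. It suffices to prove (\ref{sens}) when $|x-x'|\le r_0$ and $d=|g^N(x)-g^N(x')|>0$. If $|\xi-x|\le r_0$, then $\xi\in K$ and $\bar V(\xi)\ge w(\xi,g(x))+\delta\bar V(g(x))$. Hence,
\begin{align*}
\ell(x_{-1},\xi)&\le w(x_{-1},x)+\delta w(x,g(x))-w(x_{-1},\xi)-\delta w(\xi,g(x))\\
&\le M|\xi-x|^2,
\end{align*}
where the last step uses the Euler equation and Taylor's theorem.

Put $m=m_0(N+1)$, where the integer $m_0$ depends only on $\delta$ and is so large that
\[\frac{\delta^{m-1}}{1-\delta}\le\frac{\delta^{N+1}}{2m}\qquad\mbox{for all }N\ge0.\]
By continuity, there exist $\xi_1,\dots,\xi_m$ on the segment from $x$ to $x'$ with $|g^N(\xi_j)-g^N(x)|=jd/m$. Apply Lemma \ref{lottery} to the paths $(x_{-1},\xi_j,g(\xi_j),\dots)$. Their average loss is at most $M|x-x'|^2$.

The $m$ open balls of radius $r=d/(2m)$ around the points $g^N(\xi_j)$ are disjoint. One of them contains none of $z_0,\dots,z_{m-2}$. Let $\psi$ be the bump on this ball. The average of $S_\psi$ over the $m$ paths is at least $\delta^{N+1}/m$, whereas $S_\psi(\bz)\le\delta^{m-1}/(1-\delta)$. By (\ref{imit}),
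\[\frac{\delta^{N+1}}{2m}\le Cr^{-k}|x-x'|^2.\]
This is (\ref{sens}). The last claim follows from Proposition \ref{holder}.
\end{proof}

Thus, if a smooth policy has $\delta\rho(g)^2>1$, there is a sequence $\phi_j\to0$ in $\Phi$ such that every $V_{\phi_j}$ has a kink near $K$.

\subsection{Application to Economic Models}
First, suppose that $T$ is convex and $w(x,y)+\alpha|y|^2$ is concave for some $\alpha>0$. Comparing $\bx^*$ with the midpoint of $\bx$ and $\bx^*$ gives iii). Theorem \ref{main} then yields the second part of Theorem \ref{old}, for this model and for every nearby model. Concavity alone does not give robustness: for $w(x,y)=-y^4$ on $[-1,1]^2$, the second-order condition in iv) fails.

Second, let $W$ be bounded, $\Gamma\equiv\bar W$, and $w(x,y)=-|y-g(x)|^2$, where $g$ is smooth and $g(\bar W)\subset\intr K$. Then $\bar V\equiv0$, and the optimal choice is unique and nondegenerate for every $\delta$. Nevertheless, the envelope theorem is $C^2$-robust exactly when $\delta\rho(g)^2<1$. For instance, if $n=1$, $g$ has a fixed point with slope $2$, and $\delta>1/4$, then it is not $C^k$-robust for any $k$. The last condition in iv) is therefore independent of the others.

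Third, consider the Ramsey--Cass--Koopmans model with a government expenditure rule, which is the nonconvex application in \cite{Ho}. In this model,
\[w(x,y)=u(F(x)-y),\qquad\Gamma(x)=[0,F(x)].\]
Here $F(x)$ is output plus undepreciated capital minus government expenditure, and it need not be concave. Suppose that $u$ and $F$ are $C^2$ on $]0,\infty[$, with $u''<0$ and $F'>0$. CRRA utility is allowed, including the case $u(0)=-\infty$.

\begin{cor}
Suppose that this model satisfies Assumptions \ref{a1} and \ref{a2} for an interval $K$. Then the envelope theorem is $C^2$-robust if and only if $\bar V$ is $C^2$ near $K$ and the policy satisfies $g'(x^*)<\delta^{-1/2}$ at every steady state $x^*\in K$.
\end{cor}

\begin{proof}
In either direction, we may assume that $\bar V$ is $C^2$ near $K$. We have $D_{xy}w=-u''F'>0$. By Lemma \ref{local} 3) and the implicit function theorem, $G$ is a $C^1$ function $g$ near $K$. Differentiating the first-order condition gives
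\[D_{xy}w+(D_{yy}w+\delta\bar V'')g'=0.\]
The expression in parentheses is nonpositive at a maximum, and it cannot vanish. Hence it is negative, and $g'>0$. Every orbit is therefore monotone. Outside an open neighborhood of the set of steady states, $|g(x)-x|$ is bounded away from zero, so orbits spend a uniformly bounded number of periods there. By the chain rule, $\rho(g)$ is the maximum of $g'$ over the steady states. Now apply Theorem \ref{main}.
\end{proof}

Since $\delta^{-1/2}>1$, this criterion allows unstable steady states.

Finally, we ask how badly the envelope theorem can fail. In the standard examples, kinks are isolated, and one might hope that this is typical. Dense sets of kinks are known for particular stopping problems \cite{FC} and switched linear systems \cite{Be}, in which the choices are discrete. We show that they occur for an open set of smooth models with interior solutions. Let $W=\,]1,3[$, $\Gamma\equiv[1,3]$, and
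\begin{equation}\label{ex}
w(x,y)=-(x-2)^2-\varepsilon^{-3}z^2(z-1)^2,\qquad z=(1+\varepsilon)x-y.
\end{equation}
The stock $x$ grows at the rate $\varepsilon$, its ideal level is $2$, and the harvest $z$ is costly unless it is close to zero or one.

\begin{thm}\label{dense}
Fix any $\delta\in\,]0,1[$, and let $\varepsilon>0$ be sufficiently small. In the model (\ref{ex}), for every $\phi$ with $\|\phi\|_2<\varepsilon$, all optimal choices lie in $W$ and the kinks of $V_\phi$ are dense in $W$.
\end{thm}

The proof is in the appendix, and its idea is as follows. On an interval without kinks, the policy is continuous, and it maps the interval to another interval without kinks. Two paths from this interval would then harvest at the same dates forever. This is impossible, because the growth of the stock drives them apart.

\medskip\noindent{\bf NOTE.} The model (\ref{ex}) satisfies the hypotheses of Theorem 3 of \cite{Ho} at every $\bar x\in W$: the correspondence $\Gamma$ is constant, $w$ is a polynomial, and $G$ is upper hemi-continuous with values in $W$. That theorem asserts $\partial^\circ\bar V(\bar x)\subset\partial_x^\circ w(\bar x,\bar y)$ for a single $\bar y$, which fails at every kink. In the proof given there, $\bar y$ depends on the direction of differentiation. For smooth $w$, the valid formula is the convex hull in Lemma \ref{local} 3). Theorem \ref{main} determines when the formula with a single $\bar y$ holds robustly.

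\section{Conclusion}
We have characterized the smooth dynamic programming models with interior solutions in which the envelope theorem is robust. They are exactly the models with a quadratic value loss. Equivalently, they have a nondegenerate $C^1$ policy that expands more slowly than $\delta^{-1/2}$. Other models can have dense and persistent kinks.

The equivalence is complete for $C^2$-small perturbations. For $k>2$, condition iv) is sufficient for $C^k$-robustness, and $\delta\rho^2\le1$ is necessary when the policy is smooth. We do not know whether $C^k$-robustness implies all of iv).

\appendix
\section{Proofs of Several Results}

\subsection{Proof of Proposition \ref{growth}}
Fix $C'>C$. Let $A_j$ be the set of $s\in A$ such that $|f(s')-f(s)|\le C'|s'-s|$ whenever $|s'-s|\le l/j$. Dividing $[0,l]$ into $j$ equal intervals shows that $f(A_j)$ has outer measure at most $C'l$. The sets $f(A_j)$ increase to $f(A)$, and outer Lebesgue measure is continuous along increasing sequences. Let $C'\downarrow C$. \qed

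\subsection{Proof of Proposition \ref{datko}}
If $\delta\rho(g)^2<1$, then $\sum_t\delta^t\Lip(g^t)^2<\infty$, which gives the bound on $d_g$. Conversely, suppose that the bound holds with $C>1$, and put $\theta=(1-C^{-2})^{1/2}$. Then
\[\delta\,d_g(g(x),g(x'))^2=d_g(x,x')^2-|x-x'|^2\le\theta^2d_g(x,x')^2.\]
Hence $\delta^{t/2}\Lip(g^t)\le C\theta^t$, and $\delta\rho(g)^2\le\theta^2<1$.

For a sequence in $K$, put $a_t=\delta^{t/2}d_g(x_t,g^t(x_0))$. Then $a_0=0$, $(a_t)$ is square summable, and
\[a_{t+1}\le\theta a_t+C\delta^{t/2}|x_{t+1}-g(x_t)|.\]
Minkowski's inequality gives the last claim with $C'=C^2/(1-\theta)^2$. \qed

\subsection{Proof of Proposition \ref{holder}}
Suppose that $\rho=\rho(g)>\delta^{-1/2}$. Fix $\lambda\in\,]\delta^{-1/2},\rho[$, and let $\alpha$ be a H\"older exponent of $Dg$. Take a large $N$, a point $x\in g(K)$, and a vector $h_0$ with $|h_0|=\lambda^{-N}$. Then $x+h_0\in K$. Put $h_t=g^t(x+h_0)-g^t(x)$.

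By (\ref{sens}), there is $q\in\,]0,1[$, independent of $N$, $x$, and $h_0$, such that $|h_t|\le Cq^N$ for all $t\le N$. Therefore,
\[|h_{t+1}-Dg(g^t(x))h_t|\le Cq^{\alpha N}|h_t|.\]
Choose $\mu>\rho$ with $\mu q^\alpha<\rho$. We have $|h_t|\le C\mu^t|h_0|$, and $\|Dg^t\|\le C\mu^t$ on $\intr K$. Summing the propagated errors gives
\[|h_N-Dg^N(x)h_0|\le CN(\mu q^\alpha)^N|h_0|.\]
Also, $|h_N|\le(\diam K)\lambda^N|h_0|$. Hence $\sup_{g(K)}\|Dg^N\|$ grows at an exponential rate smaller than $\rho$. By the chain rule, so does $\sup_K\|Dg^N\|$.

Thus there exist $\nu\in\,]1,\rho[$, $N\ge1$, and $r>0$ such that $|g^N(x)-g^N(x')|\le\nu^N|x-x'|$ for all $x,x'\in K$ with $|x-x'|\le r$. If $\nu^{jN}|x-x'|\le r$, we can iterate this inequality $j$ times. Otherwise, we bound $|g^{jN}(x)-g^{jN}(x')|$ by $\diam K$. This gives
\[\Lip(g^{jN})\le\max\{1,(\diam K)/r\}\,\nu^{jN}.\]
Hence $\rho\le\nu$, a contradiction. \qed

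\subsection{Proof of Lemma \ref{local}}
If $x\in K$ and $y\in G(x)$, then $\bar V(x')\ge w(x',y)+\delta\bar V(y)$ for $x'$ near $x$, with equality at $x$. Hence $\bar V$ is finite near $K$ and continuous at each point of $K$.

Suppose that $x^j\to x\in K$, $y^j\in\Gamma(x^j)$, and $\ell(x^j,y^j)\to0$. By Assumption \ref{a1}, $(y^j)$ is bounded and all its limit points lie in $G(x)$. In particular, the graph of $G$ over $K$ is compact. Let $Z\subset O$ be a compact neighborhood of this graph. The same observation gives $\sigma>0$ and a bounded open set $U\supset K$, on which $\bar V$ is finite, such that
\[x\in U,\quad y\in\Gamma(x),\quad\ell(x,y)\le\sigma\quad\Longrightarrow\quad(x,y)\in Z.\]
Put $\eta_0=(1-\delta)\sigma/2$. Since $\ell_\phi\ge\ell-2\|\phi\|_0/(1-\delta)$, for $\phi\in\cN$ and $x\in U$ the supremum in the Bellman equation for $V_\phi(x)$ can be approached only within $Z$.

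Choose $r_0$ as in the text, and let $B\subset U$ be a ball of radius at most $r_0$. Let $Y$ be the compact set of all $y$ such that $(x',y)\in Z$ for some $x'\in\bar B$. Then $B\times Y\subset O$, $Y\subset K$, and
\[V_\phi(x)=\sup_{y\in Y}\{w_\phi(x,y)+\delta V_\phi(y)\}\qquad(x\in B).\]
The functions $w_\phi(\cdot,y)$ have a common Lipschitz constant on $B$. Hence $V_\phi$ is continuous on $U$, and the supremum is attained. Statement 3) follows from Proposition \ref{danskin}. Statement 2) follows from continuity and the uniform convergence $V_{\phi_j}\to V_\phi$.

An optimal path must follow $G_\phi$. Conversely, a path that follows $G_\phi$ stays in $K$ from date $1$, so it is optimal by (\ref{tele}). Moreover, $V_\phi$ is the uniform limit of the iterates of the perturbed Bellman operator applied to $\bar V$. Each iterate is upper semi-continuous on $\bar W$ by Berge's theorem, and hence so is $V_\phi$. This proves 1).

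Finally, let $y\in G_\phi(x)$ and $z\in G_\phi(y)$. For $y'$ near $y$,
\[w_\phi(y',z)+\delta V_\phi(z)\le V_\phi(y')\le\delta^{-1}\big(V_\phi(x)-w_\phi(x,y')\big).\]
Both bounds are differentiable in $y'$, and both are equalities at $y'=y$. This proves 4); it is the sandwich argument of \cite{CS}. \qed

\subsection{Proof of Lemma \ref{cycles}}
Fix positive integers $p$ and $m$. Fix also disjoint closed balls $B_0,\dots,B_{p-1}\subset\intr K$, with rational centers and radii, such that $B_t\times B_{t+1}\subset O$ for all $t$ modulo $p$. There are countably many such choices, and every cycle lies in one of the products $B=\prod_tB_t$. Near $B$, define a $C^1$ map into $\R^{np}$ by
\[E_\phi(x_0,\dots,x_{p-1})=\big(D_yw_\phi(x_{t-1},x_t)+\delta D_xw_\phi(x_t,x_{t+1})\big)_{t=0}^{p-1}.\]
Every $\phi$-cycle in $B$ is a zero of $E_\phi$. Call a zero {\bf bad} if it is a $\phi$-cycle and some $y\in G_\phi(x_0)$ satisfies $|y-x_1|\ge1/m$. By Lemma \ref{local} 2), badness is preserved under limits.

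Let $\mathcal G$ be the set of $\phi\in\cN$ such that every zero of $E_\phi$ in $B$ is nondegenerate and not bad. By compactness, $\mathcal G$ is open. For $\phi\in\mathcal G$, there are finitely many zeros in $B$. By Baire's theorem, it suffices to show that $\mathcal G$ is dense, since we can then take for $\cD$ the intersection over all choices.

Adding to $\phi$ a function of $x$ that is linear near each $B_t$ shifts $E_\phi$ by an arbitrary constant. By Sard's theorem, the critical values of a $C^1$ map between spaces of equal dimension have measure zero. Hence, after an arbitrarily small perturbation, all zeros in $B$ are nondegenerate. Under further small perturbations, each of these finitely many zeros has a unique nondegenerate continuation, and no other zeros appear in $B$. A zero that is not bad remains so. It therefore suffices to remove the badness of one zero at a time.

Let $(x_0,\dots,x_{p-1})$ be bad, with $y$ as above. Choose a $\phi$-optimal path $\bx'$ from $x_0$ that moves to $y$ whenever it is at $x_0$. This path never uses the pair $(x_0,x_1)$. Let $\chi$ be a bump centered at $(x_0,x_1)$, with radius so small that $S_\chi(\bx')<1$ and $\chi$ vanishes near the other pairs of the cycle.

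Because $\chi$ is locally constant at every pair of the cycle, the cycle is still a zero of $E_{\phi-s\chi}$. For $s>0$, the periodic path from $x_0$ loses at least $s$, whereas $\bx'$ loses less than $s$. Hence this zero is no longer an optimal cycle, and it is not bad. Since $s$ can be arbitrarily small, $\mathcal G$ is dense. \qed

\subsection{Proof of Theorem \ref{dense}}
Put $\beta=1+\varepsilon$ and $q(z)=z^2(z-1)^2$. We assume that $\varepsilon\le1/3$ and $\beta\delta\le(1+\delta)/2$. In this proof, the constants $C$ depend only on $\delta$.

First, we describe the optimal moves. For each $x\in[1,3]$, at least one of $\beta x$ and $\beta x-1$ lies in $[1,3]$. Hence $|V_\phi|\le C$. By the Bellman equation, every optimal move has $q(z)\le C\varepsilon^3$. Thus $z$ is within $C\varepsilon^{3/2}$ of $0$ or of $1$, and we say accordingly that the move has {\bf type} $0$ or $1$. For small $\varepsilon$, we have $q''\ge1$ on both of these intervals.

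Suppose that $\varepsilon_j\to0$, $\|\phi_j\|_2<\varepsilon_j$, and corresponding optimal paths $\bx^j$ converge to $\bx$ at each date. Then $x_t-x_{t+1}\in\{0,1\}$ for all $t$. Among the paths in $[1,3]$ from $x_0$ with this property, the minimizers of $\sum_t\delta^t(x_t-2)^2$ are as follows:
\begin{itemize}
\item if $x_0<5/2$, the constant path;
\item if $x_0>5/2$, the path $(x_0,x_0-1,x_0-1,\dots)$;
\item if $x_0=5/2$, every nonincreasing path in $\{5/2,3/2\}$.
\end{itemize}
In each case, some minimizer is constant from date $1$ at a level in $[1,5/2]$. Starting from $x_0^j$, we can use exactly its harvests for a number of periods that tends to infinity with $j$, and then continue with harvests in $\{0,1\}$. Comparing this path with $\bx^j$ and using $q\ge0$, we see that $\bx$ is one of the minimizers.

It follows that for small $\varepsilon$, every optimal choice lies in $W$. Indeed, no minimizer has $x_1=3$, which excludes the choice $y=3$. The choice $y=1$ has $z\ge\varepsilon>C\varepsilon^{3/2}$, so it would have type $1$. In the limit, this would give $(x_0,x_1)=(2,1)$, which also occurs in no minimizer. Thus $G_\phi([1,3])$ is a compact subset of $W$. The objective $w_\phi$ satisfies Assumptions \ref{a1} and \ref{a2} for every sufficiently large compact interval $K\subset W$, so Lemma \ref{local} applies at every state in $W$.

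Second, we show that every tie is a kink. Along an optimal path from $W$, put $p_t=D_xw_\phi(x_t,x_{t+1})$. Define
\[a(x,y)=D_xw_\phi+\beta D_yw_\phi=-2(x-2)+D_x\phi+\beta D_y\phi.\]
The Euler equation gives $p_t=a(x_t,x_{t+1})+\beta\delta p_{t+1}$. Since $(p_t)$ is bounded,
\begin{equation}\label{price}
p_t=\sum_{s=0}^\infty(\beta\delta)^sa(x_{t+s},x_{t+s+1}).
\end{equation}
Two different optimal moves of the same type from the same state give different values of $p_0$, because $D_{xy}w_\phi\ge\varepsilon^{-3}-\varepsilon>0$ between them.

Suppose that, along a sequence $\varepsilon_j\to0$, optimal moves of types $0$ and $1$ from a common state give the same $p_0$. Passing to a subsequence, we obtain minimizers $\bx$ and $\bx'$ with $x_1=x_0=x_0'$ and $x_1'=x_0-1$. By the list above, $x_1=5/2$ and $x_t'=3/2\le x_t$ for all $t\ge1$. But (\ref{price}) gives $\sum_t\delta^t(x_t-x_t')=0$ in the limit, a contradiction. By Lemma \ref{local} 3), for small $\varepsilon$ the set $G_\phi(x)$ is a singleton wherever $V_\phi$ is differentiable.

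Third, suppose that $V_\phi$ has no kink in a nonempty open interval $I\subset W$. Then $G_\phi$ is a continuous function on $I$, and its type is constant. Its image is an interval, possibly a single point, which contains no kink by Lemma \ref{local} 4). By induction, the optimal paths $\bx,\bx'$ from two distinct points of $I$ have the same type at every date.

Let $z_t,z_t'$ be their harvests, and put $R=\sup_t|x_t-x_t'|\in\,]0,2]$. By (\ref{price}), $|p_t-p_t'|\le CR$. The Euler equation can be written as
\[\varepsilon^{-3}q'(z_t)+D_y\phi(x_t,x_{t+1})=-\delta p_{t+1}.\]
Since $q''\ge1$ between $z_t$ and $z_t'$, we obtain $|z_t-z_t'|\le C\varepsilon^3R$. On the other hand,
\[\beta(x_t-x_t')=(x_{t+1}-x_{t+1}')+(z_t-z_t').\]
Taking suprema gives $(1+\varepsilon)R\le R+C\varepsilon^3R$, which is impossible for small $\varepsilon$. Hence every open interval in $W$ contains a kink. \qed

\begin{thebibliography}{99}
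\bibitem{Ag} Agrachev, A.: Invariant Lagrange submanifolds of dissipative systems. arXiv:0912.2248 (2009).
\bibitem{AMP} Amir, R., Mirman, L. J., Perkins, W. R.: One-sector nonclassical optimal growth: optimality conditions and comparative dynamics. Int. Econ. Rev. 32, 625--644 (1991).
\bibitem{BS} Benveniste, L. M., Scheinkman, J. A.: On the differentiability of the value function in dynamic models of economics. Econometrica 47, 727--732 (1979).
\bibitem{Be} Berger, G. O.: On the differentiability of the value function of switched linear systems under arbitrary and controlled switching. arXiv:2511.20037 (2025).
\bibitem{Cl} Clarke, F. H.: Generalized gradients and applications. Trans. Amer. Math. Soc. 205, 247--262 (1975).
\bibitem{CS} Clausen, A., Strub, C.: Reverse calculus and nested optimization. J. Econ. Theory 187, 105019 (2020).
\bibitem{Da} Datko, R.: Extending a theorem of A. M. Liapunov to Hilbert space. J. Math. Anal. Appl. 32, 610--616 (1970).
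\bibitem{DN} Dechert, W. D., Nishimura, K.: A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. J. Econ. Theory 31, 332--354 (1983).
\bibitem{DL} Drusvyatskiy, D., Lewis, A. S.: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. 23, 256--267 (2013).
\bibitem{FC} Fischer, S., Christensen, S.: Note on the (non-)smoothness of discrete time value functions. arXiv:1911.05414 (2019).
\bibitem{He} Henry, D.: Geometric Theory of Semilinear Parabolic Equations. Lecture Notes in Math. 840, Springer (1981).
\bibitem{HPS} Hirsch, M. W., Pugh, C. C., Shub, M.: Invariant Manifolds. Lecture Notes in Math. 583, Springer (1977).
\bibitem{Ho} Hosoya, Y.: Clarke differentials and the envelope theorem in dynamic programming. arXiv:2509.17103 (2025).
\bibitem{KMW} Kong, D., Massetti, J. E., Wang, L.: Quantitative persistence and regularity of invariant graphs for dissipative twist maps. arXiv:2610.35068 (2026).
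\bibitem{Ma78} Ma\~n\'e, R.: Persistent manifolds are normally hyperbolic. Trans. Amer. Math. Soc. 246, 261--283 (1978).
\bibitem{Ma96} Ma\~n\'e, R.: Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity 9, 273--310 (1996).
\bibitem{Mo87} Montrucchio, L.: Lipschitz continuous policy functions for strongly concave optimization problems. J. Math. Econ. 16, 259--273 (1987).
\bibitem{Mo94} Montrucchio, L.: Dynamic complexity of optimal paths and discount factors for strongly concave problems. J. Optim. Theory Appl. 80, 385--406 (1994).
\bibitem{MS} Mordukhovich, B. S., Sagara, N.: Subdifferentials of value functions in nonconvex dynamic programming for nonstationary stochastic processes. arXiv:1909.00387 (2019).
\bibitem{Ru} Ruggiero, R. O.: On the creation of conjugate points. Math. Z. 208, 41--55 (1991).
\bibitem{Sa} Santos, M. S.: Smoothness of the policy function in discrete time economic models. Econometrica 59, 1365--1382 (1991).
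\bibitem{Sk} Skiba, A. K.: Optimal growth with a convex-concave production function. Econometrica 46, 527--539 (1978).
\bibitem{SW} Sorrentino, A., Wang, L.: On the destruction of invariant Lagrangian graphs for conformal symplectic twist maps. arXiv:2504.06773 (2025).
\end{thebibliography}

\end{document}
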